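\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\renewenvironment{proof}{{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bone{\mathbf{1}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Non-Convergence of Long Horizon Nash Equilibria in Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study games in which $n\ge2$ players control the drift of a one-dimensional ergodic diffusion, each paying a quadratic cost for control and a smooth, compactly supported cost for the state. Every smooth differential equation in $\bR^n$ whose first line is $\dot\theta_1=\theta_2$ is shown to describe the dependence of the equilibrium on the horizon, for a suitable game of this type. The description holds on any given ball, up to a change of time scale and an arbitrarily small $C^k$ error, on a locally attracting invariant manifold. In particular, there is a two player game with zero terminal cost and a unique Nash equilibrium for every horizon $T$, in which the equilibrium cost divided by $T$ has no limit. This gives a negative answer to the question, raised by Cohen and Fedyashov, of convergence of finite horizon games to ergodic ones.

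\noindent MSC: 91A15, 49N70, 35B40, 37L25

\noindent Keywords: Ergodic games, Nash equilibrium, BSDE, large time behaviour
\end{abstract}

\section{Introduction}
An ergodic criterion is meant to describe a problem with a long but finite horizon. For a single controller this is justified by Hu, Madec and Richou \cite{HMR}: under dissipativity and nondegeneracy assumptions, the solution of a scalar Lipschitz backward stochastic differential equation (BSDE) with horizon $T$ is $\lambda T+v(x)+L+o(1)$, where $(v,\lambda)$ solves the ergodic BSDE. Non zero-sum games lead to systems of BSDEs, as in Hamad\`ene, Lepeltier and Peng \cite{HLP}. Ergodic equilibria were constructed by Bensoussan and Frehse \cite{BF}, and by Cohen and Fedyashov \cite{CF}, who left open whether the finite horizon solutions converge to the ergodic ones (see the last remark of their Section 3.1). Convergence is known for certain linear-quadratic games, by Weeren, Schumacher and Engwerda \cite{WSE}, A.~Cohen and Jian \cite{CJ} and Redaelli \cite{Red}. It is also known for open-loop equilibria under displacement monotonicity, by A.~Cohen and Zitridis \cite{CZ}. In the other direction, Salizzoni, Hall and Kamgarpour \cite{SHK} give numerical evidence of cycles in discrete time linear-quadratic games, and Cirant \cite{Cir} constructs oscillating solutions of mean field games. Values that fail to converge are known for discrete time zero-sum games without uniform ergodicity, by Vigeral \cite{Vig} and Ziliotto \cite{Zil}.

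The purpose of this paper is to show that convergence fails already in the classical model with a scalar state, unit noise, additive controls and quadratic control costs. Only the uncontrolled drift and the state costs are at our disposal. We prove that with $n\ge2$ players these can be chosen so that the equilibrium, as a function of the horizon, follows an arbitrarily good $C^k$ approximation of any prescribed smooth system on a ball of $\bR^n$ whose first equation is $\dot\theta_1=\theta_2$ (Theorem \ref{Tmain}). Such systems include all autonomous scalar equations of order $n$, and they have all systems on $\bR^{n-1}$ as factors. The concluding section gives two examples with two players, in each of which the equilibrium is unique for every horizon. In the first the equilibrium strategies are asymptotically periodic in the horizon and do not converge. In the second even the average cost has no limit. Both conclusions hold for zero terminal cost and for all nearby terminal costs.

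The idea of realising vector fields on invariant manifolds of parabolic equations goes back to Pol\'a\v cik (see \cite{Pol}, and Vakulenko \cite{Vak} for a fluid model with a fixed quadratic nonlinearity). The reduction of a parabolic equation to a chain of ordinary differential equations by a singular choice of coefficients follows Fusco \cite{Fus} and Carvalho and Pereira \cite{CP}. The step specific to games is to read the stationary Nash system as a control system, with the state variable as time and the state costs as controls. We compute its Lie algebra, using the saturation technique of geometric control \cite{Jur}, and then control a whole family of solutions at once, in the spirit of Agrachev and Sarychev \cite{AS}.

\section{Setup}
Let $W$ be a one-dimensional Brownian motion under $\bP$, with its natural filtration. The uncontrolled state solves
\[
 dX_t=(-X_t+F(X_t))dt+dW_t,\qquad X_0=x\in\bR .
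\]
There are $n\ge2$ players, and an admissible control is a bounded predictable real process. For $u\in\bR^n$ we write $s(u)=u_1+\dots+u_n$. A profile $u=(u^1,\dots,u^n)$ of controls defines a measure $\bP^{u,T}$, with density
\[
 \exp\Big(\int_0^Ts(u_t)dW_t-\frac12\int_0^Ts(u_t)^2dt\Big),
\]
and player $i$ minimises
\[
 J^i_T(x,u)=\bE^{u,T}\Big[\int_0^T\Big(\frac12(u^i_t)^2+f_i(X_t)\Big)dt+g_i(X_T)\Big].
\]
A profile is a Nash equilibrium if no player can lower their cost by changing their own control. Controls that agree $dt\otimes\bP$-a.e.\ are identified.

\begin{assumption}\label{A1}
The function $F$ is smooth, $F'$ has compact support, and $f\in C^\infty_c(\bR;\bR^n)$. Terminal costs satisfy $g'\in H^1(\bR;\bR^n)$.
\end{assumption}

This assumption is always in force, and by a \emph{game} we mean a pair $(F,f)$. The Hamiltonian $H_i(x,z_i,u)=z_is(u)+u_i^2/2+f_i(x)$ is minimised in $u_i$ at $u_i=-z_i$. This leads to the Nash system
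\begin{equation}\label{Nash}
 \partial_Ty=\tfrac12y''+(-x+F)y'-\tfrac12Q(y')+f,\qquad y(0,\cdot)=g,
\end{equation}
where primes denote derivatives in $x$, and
\[
 Q_i(z)=2z_is(z)-z_i^2 .
\]
The gradient $z=y'$ satisfies a closed equation, which we consider in $\cH=L^2(\bR;\bR^n)$, with norm $\|\cdot\|$. We write $z(T)=S_Tz(0)$. Given $z$ and $g$, one recovers $y$ by integrating (\ref{Nash}) in time.

\begin{lemma}\label{Lwp}
For $z_0$ in $\cH$, or in its complexification, $S_Tz_0$ is uniquely defined on a time interval that depends only on a bound for $\|z_0\|$. It is holomorphic in $z_0$ and locally Lipschitz in $f\in L^2$. For $T>0$ it is smooth and belongs to $H^2$. An orbit that starts in $H^1$ and is bounded in $\cH$ is bounded in $H^1$.
\end{lemma}
\begin{proof}
With $P_T$ the semigroup generated by $\frac12\partial_x^2-x\partial_x$, the equation reads
\[
 z(T)=e^{-T}P_Tz_0+\int_0^Te^{-(T-t)}P_{T-t}\big(Fz(t)-\tfrac12Q(z(t))+f\big)'dt .
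\]
As $P_T$ is a Gaussian convolution followed by a dilation, it satisfies the usual heat kernel estimates for $T\le1$. In particular $\|P_T\psi'\|\le CT^{-1/2}\|\psi\|$ and $\|P_T\psi'\|\le CT^{-3/4}\|\psi\|_{L^1}$. Since $Q$ is a continuous quadratic map from $L^2$ to $L^1$, the contraction principle gives existence, uniqueness and the stated dependence on the data. Differentiating in $x$ and using $\|Q(z)'\|_{L^1}\le C\|z\|\|z'\|$, we bound $T^{1/2}\|z'(T)\|$ for short times in terms of $\|z_0\|$, and $\|z'(T)\|$ in terms of $\|z_0\|_{H^1}$. Higher derivatives are treated in the same way.
\end{proof}

\begin{theorem}\label{Tver}
Suppose that $z(T)=S_Tg'$ exists for all $T\ge0$ and is bounded in $\cH$. Then for every $T$ and $x$ the game has exactly one Nash equilibrium, namely $u_t=-z(T-t,X_t)$, and its cost vector is $y(T,x)$. The same is true if the controls are restricted to $[-M,M]$, for any $M\ge\sup|z|$.
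\end{theorem}
\begin{proof}
By Lemma \ref{Lwp}, $\sup|z|$ is finite. Consider first controls in $[-M,M]$. For a profile $u$, let $(Y^i,Z^i)$ solve the linear BSDE with driver $H_i(X_t,Z^i_t,u_t)$ and terminal value $g_i(X_T)$. For any other profile $\bar u$, a change of measure gives
\[
 J^i_T(x,\bar u)-J^i_T(x,u)=\bE^{\bar u,T}\int_0^T\big[H_i(X_t,Z^i_t,\bar u_t)-H_i(X_t,Z^i_t,u_t)\big]dt .
\]
Hence $u$ is an equilibrium if and only if each $u^i$ is the projection of $-Z^i$ on $[-M,M]$. Substituting these projections gives a system of BSDEs, whose driver $H^*$ satisfies
\[
 |H^*(x,z)-H^*(x,\bar z)|\le C(M+|z|)|z-\bar z| .
\]
By It\^o's formula, $(y,z)(T-t,X_t)$ solves this system. Its second component is bounded, so the standard estimate for Lipschitz BSDEs shows that it is the only square integrable solution. This proves the claim for restricted controls. Finally, a bounded profile is an equilibrium among bounded controls if and only if it is one for all large $M$.
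\end{proof}

\begin{remark}
With controls in $[-M,M]$, our games satisfy all the assumptions of \cite{CF}, including the generalised Isaacs condition and the continuity of $H^*$.
\end{remark}

\section{The Nash system as a dynamical system}
In this section we prove our main result. For $\theta\in\bR^n$ we write
\[
 \theta^\flat=(0,\theta_1,\theta_3,\dots,\theta_n),
\]
which means $(0,\theta_1)$ when $n=2$.

\begin{theorem}\label{Tmain}
Let $n,k\ge2$ and $\eta>0$, and let $B\subset\bR^n$ be a closed ball centred at the origin. Let $V$ be a smooth vector field on $\bR^n$ such that
\begin{equation}\label{form}
 V_1(\theta)=\theta_2+V_1(0).
\end{equation}
Then there exist an $n$ player game, constants $\nu>0$ and $\Lambda\ge1$, a $C^k$ embedding $\Gamma:B\to\cH$ and $C^k$ maps $\tilde V,\lambda:B\to\bR^n$, with
\[
 \|\tilde V-V\|_{C^k(B)}<\eta,\qquad \sup_{\theta\in B}|\lambda(\theta)-V(0)-\Lambda\theta^\flat|<\eta,
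\]
such that the following hold.
\begin{enumerate}[(i)]
\item If $\dot\theta=\tilde V(\theta)$, then $S_T\Gamma(\theta(0))=\Gamma(\theta(\nu T))$ as long as $\theta$ stays in $B$.
\item There are an open set $\cO\subset\cH$, containing $0$ and $\Gamma(\intr B)$, and a continuous map $\Theta:\cO\to B$, with $\Theta\circ\Gamma=\mathrm{id}$ on $\intr B$ and $|\Theta(0)|<\eta$, which have the following property. If $g'\in\cO$ and the solution of $\dot\theta=\tilde V(\theta)$, $\theta(0)=\Theta(g')$, stays in $B$, then $S_Tg'$ exists for all $T\ge0$ and, for each $x$, as $T\to\infty$,
\begin{align}
 \|S_Tg'-\Gamma(\theta(\nu T))\|&=O(e^{-\nu T}),\label{track}\\
 y(T,x)&=\int_0^{\nu T}\lambda(\theta(t))dt+O(1).\label{cost}
\end{align}
\end{enumerate}
Moreover, these objects can be chosen for all the fields $V+c$, where $c\in\bR^n$ and $|c|\le1$, in such a way that $\tilde V\in C^k(B)$ depends continuously on $c$.
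\end{theorem}

In the situation of (ii), Theorem \ref{Tver} applies. Thus (\ref{track}) and (\ref{cost}) describe the strategies and the costs of the unique equilibrium. Note also that the form (\ref{form}) is preserved by translations of $\theta$, so any point can be taken as the origin.

It is convenient to work with the equation
\begin{equation}\label{slow}
 m(x)\partial_ty=y''-2xy'-Q(y')+a(x),
\end{equation}
where $a\in C^\infty_c$, and $m$ is smooth, positive and equal to a constant $\eps$ outside a compact set. Put $\sigma=(\eps/m)^{1/2}$. In the variables $T=2t/\eps$ and $\tilde x=\int_0^x\sigma^{-1}$, equation (\ref{slow}) becomes (\ref{Nash}), with
\[
 -\tilde x+F(\tilde x)=-x\sigma(x)-\tfrac12\sigma'(x),\qquad f(\tilde x)=\tfrac12\sigma(x)^2a(x).
\]
These data satisfy Assumption \ref{A1}, and the induced map on gradients is an isomorphism of $\cH$ and of $H^1$. It therefore suffices to prove the theorem for (\ref{slow}), with $t$ in place of $\nu T$. We denote the evolution of $y'$ under (\ref{slow}) by $\hat S_t$.

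We think of $m$ as a mass density. It will consist of two heavy wells, at $0$ and at a point $\ell$, with a chain of much lighter wells between them. The variable $\theta$ will be the difference of the values of $y$ in the heavy wells. The proof has four steps:
\begin{itemize}
\item Choose the cost on $(0,\ell)$ so that the end slopes of a stationary solution are prescribed functions of $\theta$.
\item Choose the light masses so that these stationary solutions attract, in the limiting case of point masses.
\item Approximate the point masses by a smooth density.
\item Construct the invariant manifold.
\end{itemize}

\subsection{Stationary solutions as a control system}
Consider the stationary equation
\begin{equation}\label{stat}
 y''=2xy'+Q(y')-\hat f(x).
\end{equation}
In the variable $\xi=\int_0^xe^{r^2}dr$ it becomes
\begin{equation}\label{ctrl}
 \frac{dz}{d\xi}=Q(z)-e^{-2x^2}\hat f,\qquad\frac{dy}{d\xi}=z ,
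\end{equation}
in which we regard the last term of the first equation as a control.

We write $\cX=(P,R)$ for the vector field $\dot z=P(z)$, $\dot y=R(z)$. Its flow has the form $(z,y)\mapsto(Z_t(z),y+U_t(z))$, and the Lie bracket is
\[
 [(P,R),(\bar P,\bar R)]=(D\bar P\,P-DP\,\bar P,\ D\bar R\,P-DR\,\bar P).
\]
A \emph{word} is a finite composition of translations of $z$ and forward flows of $\cX_0=(Q(z),z)$. It corresponds to an impulsive control in (\ref{ctrl}).

\begin{definition}
A smooth field $\cX$ is attainable if the following holds whenever its flow $(Z_t,U_t)$ is defined on a compact set for $0\le t\le t_1$. For all $k$ and $\delta>0$ there is a word that is $\delta$-close to $(Z_{t_1},U_{t_1})$ in $C^k$ on this set, and whose $U$-component at every intermediate moment is $\delta$-close in $C^k$ to some $U_t$, $0\le t\le t_1$.
\end{definition}

The usual saturation rules apply to this notion:
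\begin{enumerate}[(a)]
\item The attainable fields form a convex cone, closed in $C^\infty_{loc}$.
\item If $\pm\cX$ and $\pm\bar\cX$ are attainable, so are $\pm[\cX,\bar\cX]$.
\item Attainability is preserved by conjugation with the flow of $(P,0)$, if $P$ is affine and $\pm(P,0)$ are attainable.
\end{enumerate}
Indeed, the product formulae for the flows of a sum and of a bracket converge in $C^k$ on compact sets, and all their partial products stay close to the limiting flow. For (a) and (b), we fix the number of factors and then replace each factor by a sufficiently accurate word. For (c), note that $y$ does not move under the conjugating flow.

\begin{lemma}\label{Llie}
Let $n\ge2$. Every smooth field $(P,R)$ with
\begin{equation}\label{div}
 \dv P=2n\,s(R)
\end{equation}
is attainable.
\end{lemma}
\begin{proof}
Let $\mathfrak a$ be the Lie algebra of those fields satisfying (\ref{div}) that are attainable with both signs. It contains the constant fields $(c,0)$. Since $\dv Q=2n\,s(z)$, the field $\cX_0$ satisfies (\ref{div}), and so does every field constructed below. We write $\mathbf e_j$ for the coordinate vectors.

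\emph{Linear fields.} Conjugating $\cX_0$ by the translation by $rc$, and subtracting $(Q(rc),0)$, gives $(Q(z)+rDQ(c)z,\ z+rc)$. Dividing by $r$ and letting $r\to\infty$, we see that $(DQ(c)z,c)\in\mathfrak a$ for all $c$. Define matrices by $E_{jl}z=(s(z)-z_l)\mathbf e_j$. They form a basis of the $n\times n$ matrices, and
\[
 DQ(\mathbf e_j)=2(I+E_{jj}),\qquad E_{jl}E_{pq}=(1-\delta_{lp})E_{jq},\qquad\operatorname{tr}E_{jl}=1-\delta_{jl}.
\]
For distinct $j,l,p$,
\[
 [E_{jj},E_{ll}]=E_{jl}-E_{lj},\qquad[E_{pp},E_{jl}-E_{lj}]=E_{pl}+E_{lp}-E_{pj}-E_{jp}.
\]
Thus the Lie algebra generated by the $E_{jj}$ contains all differences of off-diagonal basis elements, and equals $\mathfrak{sl}_n$. Brackets of the fields $(DQ(c)z,c)$ have zero second component, and $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$. Hence $(Az,0)\in\mathfrak a$ for all $A\in\mathfrak{sl}_n$, and we may conjugate by $SL_n(\bR)$.

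\emph{Reversing $\cX_0$.} The fields $(G^{-1}Q(Gz),Gz)$, $G\in SO(n)$, are attainable. Their Haar average is $(\bar P,0)$, where $\bar P$ is even and commutes with rotations. Rotating by $\pi$ in a plane that contains $z$, we see that $\bar P(z)$ is orthogonal to every such plane, so $\bar P=0$. In finite dimensions the barycentre of a measure lies in the relative interior of the convex hull of its support. Therefore $-\cX_0$ belongs to the cone spanned by these fields, and $\cX_0\in\mathfrak a$.

\emph{Divergence free fields.} Bracketing twice with $(z_2\mathbf e_1,0)$ is the operation
\[
 (P,R)\mapsto\big(z_2^2\partial_1^2P-2z_2(\partial_1P_2)\mathbf e_1,\ z_2^2\partial_1^2R\big).
\]
It sends $\cX_0$ to $(-2z_2^2\mathbf e_1,0)$, so by a rotation also $(z_1^2\mathbf e_2,0)\in\mathfrak a$. It sends
\[
 [(z_1^2\mathbf e_2,0),(z_2^p\mathbf e_1,0)]=(pz_1^2z_2^{p-1}\mathbf e_1-2z_1z_2^p\mathbf e_2,\ 0)
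\]
to $((2p+4)z_2^{p+1}\mathbf e_1,0)$. By induction $(z_2^p\mathbf e_1,0)\in\mathfrak a$ for all $p$. The conjugates of these shears under $SL_n(\bR)$ span the divergence free polynomial fields. This is Anders\'en's lemma \cite{And}; it holds over $\bR$ as well as $\bC$, since the divergence free fields of each degree form an irreducible $\mathfrak{sl}_n$-module. So $(P,0)\in\mathfrak a$ for every such $P$.

\emph{The second component.} For $j\ne l$ and $P$ as above, the second component of $[(P,0),[(z_l\mathbf e_j,0),\cX_0]]$ is $P_l\mathbf e_j$. Any polynomial is the $l$-th component of a divergence free polynomial field. Hence every polynomial $R$ is the second component of an element of $\mathfrak a$. Two solutions of (\ref{div}) with the same $R$ differ by a divergence free field, so $\mathfrak a$ contains all polynomial solutions. For a smooth solution, approximate $P,R_2,\dots,R_n$ by polynomials, define $R_1$ by (\ref{div}), and use (a).
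\end{proof}

\begin{remark}
For $n=1$ the first equation of (\ref{ctrl}) is a Riccati equation, and its flow consists of M\"obius maps whatever the cost. Lemma \ref{Llie} is where a game differs from a control problem.
\end{remark}

\begin{lemma}\label{Lstat}
Let $\phi_0$ be a diffeomorphism of $\bR^n$ and $\phi_1:\bR^n\to\bR^n$ a smooth injective map, both fixing $0$. Suppose that, for some $\gamma_0>0$,
\begin{equation}\label{jac}
 \gamma_0^n\det D\phi_1(\theta)=e^{2n\,s(\theta)}\det D\phi_0(\theta)>0 .
\end{equation}
Let $B'$ be a closed ball, $k\ge1$ and $\delta>0$. Then there exist $\ell,\gamma>0$, a function $\hat f\in C_c^\infty((0,\ell);\bR^n)$ and a closed ball $\Omega$ centred at $0$, with the following properties. For $w\in\Omega$, the solution $U(x,w)$ of (\ref{stat}) with $U(0,w)=0$ and $U'(0,w)=w$ exists on $[0,\ell]$, and
\begin{enumerate}[(i)]
\item for each $x\in(0,\ell]$, the map $U(x,\cdot)$ is an embedding of $\Omega$, with $0$ in the interior of its image;
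\item $B'\subset\intr U(\ell,\Omega)$, and the inverse $\hat w$ of $U(\ell,\cdot)$ satisfies
\[
 \|\hat w-\phi_0\|_{C^k(B')}+\|\gamma^{-1}U'(\ell,\hat w(\cdot))-\phi_1\|_{C^k(B')}<\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\Omega$ with $\phi_0(B')\subset\intr\Omega$. Let $\cP$ be the set of pairs $(Z,U)$ of smooth orientation preserving embeddings of $\Omega$ in $\bR^n$ that fix $0$ and satisfy $\det DZ=e^{2n\,s(U)}$.

We claim that $\cP$ is connected by piecewise smooth paths. Given $U$, put
\[
 Z^U(w)=\Big(\int_0^{w_1}e^{2n\,s(U(r,w_2,\dots,w_n))}dr,\ w_2,\dots,w_n\Big),
\]
so that $(Z^U,U)\in\cP$. Any two pairs of this form can be joined, by deforming $U$ to its linear part through $U(r\,\cdot)/r$. For a general pair, the path $(Z(r\,\cdot)/r,\ U(r\,\cdot))$ stays in $\cP$, and makes $U$ as small as we like in $C^1$. Then $Z^U$ is $C^1$-close to the identity, and $Z^U(\Omega)$ is star-shaped about $0$. The map $G=Z\circ(Z^U)^{-1}$ is a volume preserving embedding of this set. The maps $G(r\,\cdot)/r$, followed by a path in $SL_n(\bR)$, join it to the identity. This joins $(Z,U)$ to $(Z^U,U)$, and proves the claim.

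Now run (\ref{ctrl}) from $(w,0)$ with zero control for a short time $\xi_*$. For $0<\xi\le\xi_*$, both $Z_\xi$ and $U_\xi/\xi$ are $C^1$-close to the identity on $\Omega$. By Liouville's formula $(Z_\xi,U_\xi)\in\cP$. Join $(Z_{\xi_*},U_{\xi_*})$ by a path $(Z^t,U^t)$ to
\[
 (\gamma_0\,\phi_1\circ\phi_0^{-1},\ \phi_0^{-1}),
\]
which lies in $\cP$ by (\ref{jac}). The path is generated by the time dependent field $(P,R)=(\partial_tZ^t,\partial_tU^t)\circ(Z^t)^{-1}$, which satisfies (\ref{div}) on $Z^t(\Omega)$. We extend $P,R_2,\dots,R_n$ smoothly to $\bR^n$ and define $R_1$ by (\ref{div}).

Approximate this field by one that is piecewise constant in time, and apply Lemma \ref{Llie} to each piece. In the resulting word, replace each translation by a smooth control of very short duration. We obtain a smooth control, vanishing near both ends of its time interval, whose end map is as close as we like to the target in $C^k$. After time $\xi_*$, its intermediate $U$-maps are $C^1$-close to the compact family $\{U^t\}$, which gives (i). Returning to the variable $x$ multiplies the final slope by $e^{\ell^2}$, so (ii) holds with $\gamma=e^{\ell^2}\gamma_0$.
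\end{proof}

\subsection{A chain of point masses}\label{Schain}
Fix $\ell,\gamma,\hat f,\Omega,U$ as in Lemma \ref{Lstat}. Let $b$ be a parameter in a compact subset of $\bR^n$; all estimates will be uniform in $b$. Define
\[
 \hat V(\theta)=b-\hat w(\theta)-\gamma^{-1}U'(\ell,\hat w(\theta)),\qquad
 \iota(\theta)=U'(\cdot,\hat w(\theta))\bone_{[0,\ell]}\in\cH ,
\]
and let $\hat\Phi_t$ be the flow of $\hat V$. These maps are real analytic, because (\ref{stat}) is polynomial in $y'$, so they extend to complex $\theta$ near their real domains. We work with complex solutions in order to deduce convergence of derivatives from uniform convergence. Let $K\ni0$ be a compact set with $\hat\Phi_t(K)\subset\intr U(\ell,\Omega)$ for $0\le t\le2$.

Put $\kappa=1+\sup|U'|$, $h=\ell/N$ and $x_j=jh$. Let $h$ be small and $\alpha\in\bC^n$, $|\alpha|<5\kappa$. By the contraction principle, on each cell $[x_j,x_{j+1}]$ there is a unique solution of
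\[
 \zeta'=2x\zeta+Q(\zeta)-\hat f
\]
with mean $\alpha$ and $\sup|\zeta-\alpha|\le1$. It is holomorphic in $\alpha$, with $\zeta=\alpha+O(h)$ and $\partial_\alpha\zeta=I+O(h)$. Given $v=(v_0,\dots,v_N)$, we use on each cell the \emph{slope} $\alpha=(v_{j+1}-v_j)/h$. This defines a function $\zeta(v)$, which we set to zero outside $[0,\ell]$.

Point masses $\mu_j$ at the nodes $x_j$ lead to the chain
\begin{equation}\label{chain}
 \mu_j\dot v_j=\zeta(v)(x_j+)-\zeta(v)(x_j-)+\bone_{\{j=N\}}\gamma b,\qquad 0\le j\le N .
\end{equation}
We take $\mu_0=1$ and $\mu_N=\gamma$. The right hand side depends only on the differences $d_j=v_j-v_0$. Put $d^*(\theta)=(U(x_j,\hat w(\theta)))_{j=1}^N$. When $d=d^*(\theta)$, we have $\zeta(v)=\iota(\theta)$.

\begin{lemma}\label{Lchain}
For every small $h$ there is a complex neighbourhood $\cU$ of $\{0\}\cup d^*(K)$ with the following property. For each $\delta>0$ one can choose $\mu_1,\dots,\mu_{N-1}>0$ so that every solution of (\ref{chain}) with $d(0)\in\cU$ exists on $[0,2]$, has slopes bounded by $3\kappa$, and satisfies
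\[
 \big|d(t)-d^*\big(\hat\Phi_t(d_N(0))\big)\big|<\delta,\qquad 1\le t\le2 .
\]
\end{lemma}
\begin{proof}
We use Tikhonov's theorem (\cite{Tik}; see also \cite[Chapter 11]{Kha}) in the following form. Consider a smooth system $\dot p=A(p,q)$, $\mu\dot q=G(p,q)+\mu G_1(p,q)$, and a root $q=q_*(p)$ of $G$ at which $\partial_qG$ has spectrum in the open left half plane. Take a compact set of initial data such that the layer equation $\dot q=G(p(0),q)$ carries $q(0)$ to $q_*(p(0))$, and the reduced equation $\dot p=A(p,q_*(p))$ is solvable on $[0,2]$. Then, as $\mu\to0$, solutions approach the layer orbit followed by the reduced solution, uniformly in the initial data. In particular they converge to the reduced solution uniformly on $[1,2]$.

Let $w_j$ be the inverse of $U(x_j,\cdot)$. For $1\le j\le N$, let $\Sigma_j$ be the system for $(d_j,\dots,d_N)$ obtained from (\ref{chain}) by replacing $\zeta(v)(x_j-)$ with $U'(x_j,w_j(d_j))$, and $\dot v_0$ with $w_j(d_j)$. Then $\Sigma_1$ is the chain itself, and $\Sigma_N$ is $\dot\theta=\hat V(\theta)$. For $j<N$ and $\mu_j\to0$, the fast variable of $\Sigma_j$ is $d_j$, with layer field
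\[
 G=\zeta(v)(x_j+)-U'(x_j,w_j(d_j)).
\]
This field vanishes at $d_j=U(x_j,w_{j+1}(d_{j+1}))$, and the corresponding reduced system is $\Sigma_{j+1}$. Near $x=0$ we have $\partial_wU=x(I+O(x))$ and $\partial_wU'=I+O(x)$. Together with Lemma \ref{Lstat}(i), this gives $\partial_wU'(\partial_wU)^{-1}=x^{-1}I+O(1)$ on $(0,\ell]\times\Omega$. Hence, at real points,
\begin{equation}\label{hurw}
 \partial G/\partial d_j=-(h^{-1}+x_j^{-1})I+O(1),
\end{equation}
where the remainder is bounded independently of $h$ and $j$. For small $h$ this matrix has negative definite symmetric part.

The initial data $d^*(\theta)$ lie on all these roots. For the initial datum $0$, the $j$-th layer starts from $d_j=0$, with $d_{j+1}=0$. Let $\hat f$ vanish on $[0,x_*]$. If $x_{j+1}\le x_*$, the root is $0$ and nothing moves. Otherwise $x_j\ge x_*/2$, so $U(x_j,\Omega)$ contains a ball about $0$ whose radius is independent of $h$ and $j$. The root has norm at most $\kappa h$. For small $h$, the ball of radius $\kappa h$ about the root therefore lies in the domain of $G$, and gives slopes at most $2\kappa$. By (\ref{hurw}), the layer flow contracts this ball to the root.

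Each datum in $\{0\}\cup d^*(K)$ thus has a limiting trajectory, consisting of $N-1$ layers followed by an orbit of $\hat V$. These trajectories do not depend on the light masses, and the conditions just checked are open. They therefore hold on a compact complex neighbourhood $\cU$ that is independent of those masses. We now apply Tikhonov's theorem to $\Sigma_{N-1},\dots,\Sigma_1$ in turn, choosing $\mu_{N-1}$, then $\mu_{N-2}$, and so on, sufficiently small.
\end{proof}

\subsection{Return to the PDE}
Let $\rho$ be a smooth even probability density, supported in $[-2,2]$, positive on $[-1,1]$ and nonincreasing on $[0,\infty)$. Put $\rho_\eps=\eps^{-1}\rho(\cdot/\eps)$, and in (\ref{slow}) take
\begin{equation}\label{mass}
 m(x)=\eps+\sum_{j=0}^N\mu_j\rho_\eps(x-x_j),\qquad a(x)=\hat f(x)+\gamma\rho_\eps(x-\ell)b .
\end{equation}
We call the intervals $|x-x_j|\le2\eps$ the \emph{wells}. Fix nonnegative $\psi_j\in C_c^\infty$, equal to one near $x_j$ and to zero near the other nodes, and define
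\[
 m_j=\int\psi_jm\,dx=\mu_j+O(\eps),\qquad v_j=\frac1{m_j}\int\psi_jmy\,dx .
\]
With $z=y'$ and $\eps$ small, equation (\ref{slow}) gives
\begin{equation}\label{vdot}
 \dot v_j=\Psi_j(z):=\frac1{m_j}\Big(\int\big[\psi_j(\hat f-2xz-Q(z))-\psi_j'z\big]dx+\bone_{\{j=N\}}\gamma b\Big).
\end{equation}
Each $\Psi_j$ is a continuous polynomial on $\cH$. Integration by parts shows that $m_j\Psi_j(\zeta(v))$ is the right hand side of (\ref{chain}). Also $v_N-v_0=\tilde\pi z$ for a bounded linear map $\tilde\pi$, which converges in norm to $\pi z=\int_0^\ell z\,dx$ as $\eps\to0$. Note that $\pi\iota(\theta)=\theta$.

\begin{lemma}\label{Lpde}
For every small $h$ there are a complex neighbourhood $\cN$ of $\{0\}\cup\iota(K)$ in $L^2(\bR;\bC^n)$, and a sequence of densities (\ref{mass}) with $\eps\to0$, along which
\[
 \hat S_tz_0\to\iota\big(\hat\Phi_t(\pi z_0)\big)
\]
uniformly for $z_0\in\cN$ and $t\in[1,2]$. For each of these densities, $\hat S_tz_0$ is bounded for $z_0\in\cN$ and $t\in[0,2]$.
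\end{lemma}
\begin{proof}
Fix $h$, fix masses as in Lemma \ref{Lchain}, and let $\eps\to0$. Constants $C$ are independent of $\eps$. Constants $C_1$ are also independent of $h$ and of the masses.

Let $\chi$ be a smooth cutoff which vanishes near the nodes, equals one at distance at least $\eps$ from them, and satisfies $0\le\chi\le1$ and $|\chi'|\le C/\eps$. Put
\[
 e=z-\chi\zeta(v).
\]
We argue on a time interval on which $\|e\|^2\le h$ and the slopes of $v$ are at most $4\kappa$. There $\|z\|\le C$, and so $|\dot v|\le C$. Equation (\ref{slow}) reads
\[
 m\,\partial_ty=e'-2xe-q+r,
\]
where $q=Q(z)-Q(\chi\zeta)$ and $r=(\chi\zeta)'-2x\chi\zeta-Q(\chi\zeta)+a$. With $I=[-2\eps,\ell+2\eps]$, we have $|q|\le C_1(|e|\bone_I+|e|^2)$. The residual $r$ vanishes outside the wells. It satisfies $|r|\le Cm$, since $m\ge1/(C\eps)$ where $\chi\ne1$. Hence $\int|r|^2/m\le C$. Define
\[
 \cD=\int_\bR\frac{|e'|^2}m+\frac1\eps\int_{\bR\setminus I}|e|^2,\qquad
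 \cD_j=\int_{x_j}^{x_{j+1}}\frac{|e'|^2}m .
\]

\emph{A pointwise bound.} We claim that
\begin{equation}\label{point}
 \frac{|e|^2}m\le2h\cD_j+C\ \text{ on }[x_j,x_{j+1}],\qquad\frac{|e|^2}m\le3\cD\ \text{ outside }[0,\ell].
\end{equation}
By Cauchy--Schwarz, $|v_j-y(x_j)|\le C\sqrt\eps$. So the integrals of $z$ and $\zeta(v)$ over a cell differ by $O(\sqrt\eps)$. Removing the wells changes these integrals by $O(\sqrt\eps)$, so the mean of $e$ over $I_j=[x_j+2\eps,x_{j+1}-2\eps]$ is $O(\sqrt\eps)$. If $x$ lies in the cell and $\bar x\in I_j$, then $m\le m(x)$ between $\bar x$ and $x$. Therefore
\[
 |e(x)-e(\bar x)|^2\le h\,m(x)\cD_j .
\]
Averaging over $\bar x$ and using $m\ge\eps$ gives the first bound. Outside $I$ we have $|e|^2\le\int_{\bR\setminus I}(|e|^2+|e'|^2)\le\eps\cD$. On $I\setminus[0,\ell]$, comparison with the nearest end point of $I$ gives $|e(x)|^2\le2\eps\cD+4\eps m(x)\cD$. This proves (\ref{point}).

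It follows that
\begin{equation}\label{three}
 \int_I\frac{|e|^2}m\le(2h^2+12\eps)\cD+C,\qquad\int_\bR\frac{|e|^4}m\le3h\cD+C,
\end{equation}
and
\begin{equation}\label{coer}
 \|e\|^2\le C\eps(\cD+1).
\end{equation}
To see (\ref{coer}), use $m=\eps$ outside the wells. Each well has length $4\eps$ and bounded mass, and comparison with its end point gives $|e|^2\le C(\cD+1)$ inside it.

\emph{The energy estimate.} Write $\langle\cdot,\cdot\rangle$ for the real part of the Hermitian product. Since $\partial_tz=(\partial_ty)'$ and $\|\partial_t\zeta(v)\|\le C$,
\[
 \frac12\frac d{dt}\|e\|^2\le-\int_\bR\frac{\langle e',\,e'-2xe-q+r\rangle}m+C .
\]
Outside $I$ we have $m=\eps$, and, as $0\in I$, integration by parts gives
\[
 \int_{\bR\setminus I}2x\langle e',e\rangle\le-\int_{\bR\setminus I}|e|^2 .
\]
Both integrations by parts are justified by inserting a cutoff $\beta(x/L)$ and letting $L\to\infty$, since $x\,\partial_x[\beta(x/L)]$ is bounded and supported where $|x|\ge L$. By Young's inequality and (\ref{three}),
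\begin{align*}
 \frac d{dt}\|e\|^2&\le-\cD+\int_\bR\frac{(2|x||e|\bone_I+|q|+|r|)^2}m+C\\
 &\le-\big(1-C_1(h+\eps)\big)\cD+C .
\end{align*}
For small $h$ and $\eps$, this and (\ref{coer}) give
\begin{equation}\label{decay}
 \|e(t)\|^2\le\exp\big(-t/(C\eps)\big)\|e(0)\|^2+C\eps .
\end{equation}

\emph{Conclusion.} If $z_0=0$, then $\|e(0)\|\le\|\zeta(0)\|\le C_1h$. If $z_0\in\iota(K)$, then $\|e(0)\|=O(\sqrt\eps)$. So for small $h$ there is a bounded neighbourhood $\cN$, independent of the light masses, on which $(\int_0^{x_j}z_0)_{j=1}^N\in\cU$, and on which $\|e(0)\|^2\le h/2$ for small $\eps$.

By (\ref{vdot}), $v$ solves (\ref{chain}) up to an error $O(\|e\|+\sqrt\eps)$. By (\ref{decay}) and Gr\"onwall's lemma, its differences $d_j$ stay within $O(\sqrt\eps)$ of the solution of the chain with initial differences $\int_0^{x_j}z_0$. Thus the restrictions on $\|e\|$ and on the slopes are never reached before time $2$, and by Lemma \ref{Lwp} the solution exists until then. For $t\in[1,2]$ we have $\|z-\zeta(v)\|=O(\sqrt\eps)$. It remains to let $\delta\to0$ in Lemma \ref{Lchain}, choosing $\eps$ sufficiently small for each set of masses.
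\end{proof}

\subsection{The invariant manifold}
\textbf{Proof of Theorem \ref{Tmain}:} We treat all the fields $V+c$, $|c|\le1$, together, and put $b=V(0)+c$.

\emph{Choice of the stationary solutions.} Change $V_2,\dots,V_n$ outside $B$ so that $V(\theta)=V(0)+A\theta$ for large $\theta$, where
\[
 A\theta=(\theta_2,\ 2\theta_2-\theta_1,\ \theta_3,\dots,\theta_n).
\]
Then $V$ has bounded derivatives. All eigenvalues of $A$ equal one, so there is a solid ellipsoid $E$, with $B\subset\intr E$, on whose boundary every $V+c$ points strictly outwards. Let $\Phi_t$ be the flow of $V+c$. Choose closed balls $K_0,K,B'$ such that, for $0\le t\le2$ and all $c$,
\[
 \Phi_t(E)\subset\intr K_0,\qquad K_0\subset\intr K,\qquad\Phi_t(K)\subset\intr B'.
\]
Below, $\delta>0$ is small, and the constants $C$ depend only on $V$, $k$ and these sets. Put
\[
 \phi_0(\theta)=V(0)-V(\theta)+\Lambda\theta^\flat .
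\]
Dividing the last $n-1$ components by $\Lambda$ gives the rotation $(-\theta_2,\theta_1,\theta_3,\dots,\theta_n)$, plus a map with Lipschitz constant $O(1/\Lambda)$; here we use (\ref{form}). Hence $\phi_0$ is an orientation preserving diffeomorphism for large $\Lambda$, which we now fix. For $\delta_1>0$ put
\[
 \phi_1(\theta)=\delta_1\beta(\theta)\mathbf e_1-\Lambda\theta^\flat,
\]
where $\beta$ vanishes on $\{\theta_2=0\}$ and $\partial_2\beta=(-1)^ne^{2n\,s(\theta)}\det D\phi_0$. This map is injective, and $\det D\phi_1=(-1)^n\delta_1\Lambda^{n-1}\partial_2\beta$, so (\ref{jac}) holds. Moreover,
\[
 b-\phi_0-\phi_1=V+c-\delta_1\beta\mathbf e_1,\qquad b-\phi_1=b+\Lambda\theta^\flat-\delta_1\beta\mathbf e_1 .
\]
Take $\delta_1$ small and apply Lemma \ref{Lstat} with sufficient accuracy. Then $\hat V$ and $b-\gamma^{-1}U'(\ell,\hat w)$ are $\delta$-close in $C^{k+1}(B')$ to $V+c$ and $b+\Lambda\theta^\flat$ respectively. We may also assume that, for $t\in[0,2]$, $\hat\Phi_t$ is $\delta$-close to $\Phi_t$ in $C^{k+1}(K)$ and maps $K$ into $B'$.

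\emph{Choice of the density.} Fix $h$ and $\cN$ as in Lemma \ref{Lpde}. For small $r>0$, we give $z\in\cH$ the coordinates
\[
 (\theta,e)=\big(\tilde\pi z,\ r^{-1}(z-\iota(\tilde\pi z))\big).
\]
For $\theta\in K$ and any $e$ in the closed unit ball $\cH_1$ of $\cH$, let $\cT_t(\theta,e)$ be the coordinates of $\hat S_t(\iota(\theta)+re)$. Along the sequence of Lemma \ref{Lpde}, and for $t\in[1,2]$, these holomorphic maps converge to $(\hat\Phi_t(\theta+r\pi e),0)$. The convergence is uniform on a complex neighbourhood of $K\times\cH_1$ of fixed width, so by Cauchy's estimates all derivatives converge uniformly on $K\times\cH_1$. The polynomials $\Psi_0,\Psi_N$ also converge, and their limits take the values $\hat w(\theta)$ and $b-\gamma^{-1}U'(\ell,\hat w(\theta))$ at $\iota(\theta)$.

We first choose $r$ small, and then fix a density far enough along the sequence. In this way we obtain, in $C^{k+1}(K\times\cH_1)$,
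\begin{equation}\label{close}
\begin{split}
 \|\cT_t-(\Phi_t,0)\|&\le2\delta\qquad(1\le t\le2),\\
 \|(\Psi_N-\Psi_0)(\iota(\theta)+re)-V(\theta)-c\|&\le2\delta,\\
 \|\Psi_N(\iota(\theta)+re)-b-\Lambda\theta^\flat\|&\le2\delta .
\end{split}
\end{equation}
We also arrange that the coordinates of $\hat S_10$ are $2\delta$-close to $(\Phi_1(0),0)$. This fixes the game for each $c$.

\emph{An invariant graph.} Using a cutoff in $\theta$, define $\cT$ on $\bR^n\times\cH_1$ so that it equals $\cT_1$ over $K_0$ and $(\Phi_1,0)$ outside $K$. It is $C\delta$-close to $(\Phi_1,0)$ in $C^{k+1}$. We apply Hadamard's graph transform (cf.\ \cite{HPS}). Let $\omega:\bR^n\to\cH$ satisfy $\|\omega\|_{C^{k+1}}\le1$. The first component of $\theta\mapsto\cT(\theta,\omega(\theta))$ is $C\delta$-close to $\Phi_1$, and so is a diffeomorphism of $\bR^n$. Hence $\cT$ maps the graph of $\omega$ onto the graph of a function $\bar\omega$ with $\|\bar\omega\|_{C^{k+1}}\le C\delta$. As $\|\partial_e\cT\|\le C\delta$, the image $(\bar\theta,\bar e)$ of any point $(\theta,e)$ satisfies
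\begin{equation}\label{contr}
 \|\bar e-\bar\omega(\bar\theta)\|\le C\delta\|e-\omega(\theta)\| .
\end{equation}
So $\omega\mapsto\bar\omega$ is a contraction in the supremum norm. Its iterates are bounded in $C^{k+1}$, so by interpolation they converge in $C^k$. The limit, again called $\omega$, has an invariant graph. Let $G$ be the induced diffeomorphism of $\bR^n$, and put
\[
 \Gamma=\iota+r\omega,\qquad\tilde V=(\Psi_N-\Psi_0)\circ\Gamma,\qquad\lambda=\Psi_N\circ\Gamma\qquad\text{on }K .
\]
For small $\delta$, (\ref{close}) gives the required estimates on $\tilde V$ and $\lambda$. By Lemma \ref{Lwp}, $\cT$ is uniformly Lipschitz in $c$. Therefore $\omega$ is continuous in $c$ in the supremum norm, and by interpolation in $C^k$. The same then holds for $\tilde V$.

\emph{Proof of (i).} By (\ref{contr}), a point with an infinite backward orbit under $\cT$ lies on the graph. Since $\Phi_{-1}(E)\subset\intr E$, we have $G^{-1}(E)\subset E$. For $\theta\in E$, the points $z_j=\Gamma(G^{-j}\theta)$ thus satisfy $\hat S_1z_{j+1}=z_j$ and $\tilde\pi z_j=G^{-j}\theta$. In particular $\tilde\pi\circ\Gamma$ is the identity on $E$, so $\Gamma$ is an embedding there.

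Let $t\in[0,1]$. By (\ref{close}), the coordinates of $\hat S_tz_j=\hat S_{1+t}z_{j+1}$ lie in $K_0\times\cH_1$. They form a backward orbit of $\cT$, and so
\[
 \hat S_t\Gamma(\theta)=\Gamma(\theta(t)),\qquad\text{where }\theta(t)=\tilde\pi\hat S_t\Gamma(\theta).
\]
By (\ref{vdot}), $\dot\theta=\tilde V(\theta)$. This proves (i), and shows that $G$ is the time one map of $\tilde V$ on $E$.

\emph{Proof of (ii).} Suppose that $\hat S_1z$ exists and has coordinates $(\theta^1,e^1)$ in the interior of $K_0\times\cH_1$. Put $(\theta^{j+1},e^{j+1})=\cT(\theta^j,e^j)$. By (\ref{contr}),
\[
 \|e^j-\omega(\theta^j)\|\le2(C\delta)^{j-1},\qquad|\theta^{j+1}-G(\theta^j)|\le2(C\delta)^j .
\]
As $G^{-1}$ has Lipschitz constant at most $C$, the limit $\Theta(z)=\lim_jG^{-j}(\theta^j)$ exists for small $\delta$. It is continuous in $z$, and $|G^j(\Theta(z))-\theta^j|\le(C\delta)^j$ after increasing $C$. Let $\cO$ be the set of those $z$ as above for which $\Theta(z)\in\intr B$. This set is open, and it contains $\Gamma(\intr B)$, with $\Theta\circ\Gamma=\mathrm{id}$. It also contains $0$, with $|\Theta(0)|\le C\delta$.

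If the $\tilde V$-orbit of $\Theta(z)$ stays in $B$, then all the $\theta^j$ lie in $K_0$. The cutoff is then inactive, and $(\theta^j,e^j)$ are the coordinates of $\hat S_jz$. For small $\delta$ this gives (\ref{track}) at integer times, and the derivative bound in (\ref{close}) extends it to all times. Finally, $y(t,x)-v_N(t)$ is a bounded linear function of $z(t)$, and
\[
 \dot v_N=\Psi_N(z(t))=\lambda(\theta(t))+O(e^{-t}).
\]
This gives (\ref{cost}), and completes the proof. \qed

\begin{remark}
Let $V^\circ$ be any smooth field on $\bR^{n-1}$. The system $\dot p=V^\circ(p)$, $\dot\theta_1=p_1-\theta_1$ has the form (\ref{form}) in the variables $\theta=(\theta_1,p_1-\theta_1,p_2,\dots,p_{n-1})$. Thus Theorem \ref{Tmain} covers every flow in dimension $n-1$, extended by one contracting direction. The Lorenz system has the form (\ref{form}) in the variables $(x,10(y-x),z)$. Its attractor is robust, by Tucker \cite{Tuc}, so it occurs with three players.
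\end{remark}

\section{Two player games without an ergodic limit}
We now return to the question of \cite{CF}. In the case of one player, $y(T,x)-\bar\lambda T$ converges for a suitable constant $\bar\lambda$. Our first example shows that this fails for two.

\begin{theorem}\label{Tper}
There are a two player game and a nonconstant periodic orbit $z_*$ of $S_T$ with the following property. Whenever $\|g'\|$ is sufficiently small, the Nash equilibrium is unique for every horizon and initial state, and
\[
 \|y'(T,\cdot)-z_*(T+T_0)\|\to0
\]
for some $T_0$ depending on $g$. In particular, there is no $\bar\lambda\in\bR^2$ for which $y(T,x)-\bar\lambda T$ converges for all $x$.
\end{theorem}
\begin{proof}
The van der Pol field $(\theta_2,\ (1-\theta_1^2)\theta_2-\theta_1)$ has a hyperbolic attracting cycle. Translate it so that the cycle passes through the origin, and apply Theorem \ref{Tmain} with a ball containing the cycle in its interior. For small $\eta$, the field $\tilde V$ has a nearby hyperbolic cycle, which attracts a neighbourhood of $\Theta(0)$ with asymptotic phase. Its image under $\Gamma$ is $z_*$, and Theorem \ref{Tver} gives uniqueness. If $y(T,x)-\bar\lambda T$ converged for all $x$, so would $\int_0^xz_*(T)$, and $z_*$ would be constant.
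\end{proof}

\begin{remark}
The periodic feedback $u_t=-z_*(-t,X_t)$ is a Nash equilibrium for the ergodic cost. Indeed, on $[0,T]$ it is the equilibrium for a terminal cost with gradient $z_*(-T)$. This cost can be taken to be $O(|x|)$, uniformly in $T$, so its expectation stays bounded under any bounded control and vanishes on division by $T$. The long horizon game thus selects ergodic equilibria that are not stationary.
\end{remark}

In this example the average cost $y(T,x)/T$ still converges, by (\ref{cost}). We finally show that even this can fail. The proof uses Bowen's example of an attracting heteroclinic cycle (see Takens \cite{Tak}). Such a cycle is destroyed by small perturbations, and the parameter $c$ in Theorem \ref{Tmain} serves to restore it.

\begin{theorem}\label{Tdiv}
There is a two player game with the following property. For $g=0$, and whenever $\|g'\|$ is sufficiently small, the Nash equilibrium $u^{T,x}$ is unique for every horizon $T$ and initial state $x$, and for every $x$
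\[
 \liminf_{T\to\infty}\frac{J^2_T(x,u^{T,x})}T<\limsup_{T\to\infty}\frac{J^2_T(x,u^{T,x})}T .
\]
\end{theorem}
\begin{proof}
Write $\theta=(q,p)$. Put $p_\pm(q)=\pm(1-q^2)(2\pm q)$, and let $V=(p,V_2)$, where
\[
 V_2(q,p)=\tfrac14\big[(2+q)p_+'(q)(p-p_-(q))+(2-q)p_-'(q)(p-p_+(q))\big].
\]
Then $V_2(q,p_\pm)=p_\pm p_\pm'$, so the graphs of $p_\pm$ are invariant. They form a heteroclinic cycle between the saddles $(\pm1,0)$, each of which has eigenvalues $2$ and $-6$.

For a field $C^1$-close to $V$, let $\Delta\in\bR^2$ be the pair of signed gaps between the unstable and stable separatrices, measured on fixed transversals to the two connections. It depends continuously on the field, and vanishes exactly when both connections survive. By Melnikov's formula (see \cite[Section 4.9]{Per}), the derivatives of the two gaps of $V+c$ at $c=0$ are nonzero multiples of $c\mapsto\det(M_\pm,c)$, where
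\[
 M_\pm=\int_\bR\exp\Big(-\int_0^t\dv V(\theta_\pm(r))dr\Big)V(\theta_\pm(t))dt
\]
and $\theta_\pm$ are the connecting orbits. The first component of $M_-$ is negative, so $M_-\ne0$.

We may add to $V_2$ a term $\beta(q,p)(p-p_+(q))$, with $\beta$ supported near a compact arc of the upper connection. This preserves both connecting orbits, and adds $\beta$ to the divergence along the upper one. We can therefore concentrate the weight in $M_+$ near a point at which $V$ is not parallel to $M_-$. After this modification, $M_+$ and $M_-$ are independent, and $c\mapsto\Delta(V+c)$ is a local diffeomorphism at $0$.

Next consider any field in a small $C^2$ neighbourhood of $V$ with $\Delta=0$. Take small boxes around the saddles, in coordinates that straighten the separatrices. In each box one coordinate grows at a rate between $1.9$ and $2.1$, and the other decays at a rate at least $5.9$. Suppose that an orbit inside the cycle enters a box at a small distance $d$ from the stable separatrix. It stays there for a time between $\frac13\log(1/d)$ and $\log(1/d)$. After a further bounded time it enters the other box, at a distance at most $Cd^{2.8}\le d^2$. These estimates are uniform over the fields considered. Hence there is a fixed small open disc inside the cycle from which, for all these fields, every orbit behaves in this way for ever.

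Along such an orbit $\log(1/d)$ at least doubles from one visit to the next. So the duration $\tau_j$ of the $j$-th visit tends to infinity, and the time $t_j$ at which that visit ends satisfies $t_j\le C\tau_j$. During each visit, only a bounded time is spent outside any given neighbourhood of the saddle. Let $\varphi$ be a continuous function, and suppose that $t^{-1}\int_0^t\varphi(\theta(r))dr$ has a limit $L$. The average of $\varphi$ over the $j$-th visit is then $L+o(t_j)/\tau_j$, which tends to $L$. Thus $\varphi=L$ at both saddles.

Now translate the centre of the disc to the origin. Apply Theorem \ref{Tmain} to the family $V+c$, with $k=2$ and a ball $B$ that contains the cycle and the boxes in its interior, and write $\tilde V_c$ for the resulting fields. Fix $c_0>0$ small. For small $\eta$, the map $c\mapsto\Delta(\tilde V_c)$ is continuous and uniformly close to $c\mapsto\Delta(V+c)$ on $\{|c|\le c_0\}$. By Brouwer degree it has a zero, and we take the game corresponding to this value of $c$.

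For small $\|g'\|$ the point $\Theta(g')$ lies in the disc, and its orbit stays in $B$. Theorem \ref{Tver} and (\ref{cost}) give uniqueness of the equilibrium, and
\[
 J^2_T(x,u^{T,x})=\int_0^{\nu T}\lambda_2(\theta(t))dt+O(1).
\]
Up to a constant, $\lambda_2$ is within $\eta$ of $\Lambda\theta_1$. Its values at the two saddles therefore differ by at least $\Lambda-2\eta>0$. Hence its time average does not converge, which finishes the proof.
\end{proof}

\begin{remark}
The drift $F$ and the costs $f$ in these examples come from successive limits, and we have no useful bounds on their size or on the time scale $1/\nu$. We make no claim about terminal costs outside $\cO$. It would also be interesting to know whether two players suffice to reproduce flows of every dimension.
\end{remark}

\end{document}
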